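# The submodular secretary problem with high probability: one evaluation per item gives 1/2, two give 2 − √2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the monotone submodular secretary problem under a cardinality constraint $k$, when the competitive ratio must hold with probability tending to one as $k\to\infty$. We determine the optimal ratio as a function of the number of marginal evaluations per item. With one evaluation it is exactly $1/2$. With two it is exactly $2-\sqrt2\approx0.586$, and no algorithm with a subexponential number of queries does better. Both algorithms store $O(k)$ items. The gap is specific to high-probability guarantees: in expectation, a single evaluation already attains the optimal limit $1-1/e$. The two-evaluation algorithm builds online a record of up to about $\sqrt2k$ items, and irrevocably selects a non-uniform sample of it.

## 1 Introduction

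In the submodular secretary problem (Gupta et al., 2010; Bateni et al., 2013), $n$ items arrive in a uniformly random order. An algorithm selects at most $k$ of them, each irrevocably on arrival, aiming to maximize a monotone submodular function $f$. Hess and Sabato (2017) asked what can be achieved with $O(k)$ memory and a single marginal evaluation per item, and obtained a competitive ratio of $0.1933$. Abdi et al. (2026) recently showed that without these restrictions the optimal ratio tends to $1-1/e$ as $k$ grows.

These guarantees concern the expected value. A long-running system is executed once, and one would like its guarantee to hold in that execution. For additive $f$ and large $k$ this costs nothing, since the expected ratio tends to one (Kleinberg, 2005). For submodular $f$ there is an obstacle that does not vanish with $k$. One item can carry a constant fraction of the optimum, and can make earlier selections redundant. With constant probability this item arrives after almost all decisions have been made.

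**Our contribution.** We find the optimal high-probability ratio, and show that it depends on the evaluation budget. The optimal ratios as $k\to\infty$ are as follows.

| Evaluations per item | In expectation | With high probability |
|---|---|---|
| One | $1-1/e$ | $1/2$ |
| Two, or polynomially many | $1-1/e$ | $2-\sqrt2$ |

To our knowledge the last column is new. In the first column, the ratio and its optimality are due to Abdi et al. (2026), and we only observe that one evaluation suffices.

Our main result is the two-evaluation algorithm, RAS (Record And Select). To beat $1/2$, an algorithm must compare items with a set that is larger than the one it can afford to select. Such a comparison can hide the one item that it must not miss, and this is why a second evaluation is necessary. The main difficulty is to show that two suffice. The larger set must be built faster than the stream supplies optimal items, and a rejected item cannot be recalled.

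**Structure of paper.** Section 2 defines the model and Section 3 states the results. RAS is presented in Section 4 and analyzed in Section 5. Section 6 gives the one-evaluation algorithm, and Section 7 proves both upper bounds. We conclude in Section 8. One calculation is deferred to Appendix A.

### Related work

Earlier ratios in expectation include $0.170$ (Feldman et al., 2011) and, for large $k$ and with exponentially many queries, $1/e$ (Kesselheim and Tönnis, 2017). The ratio $1-1/e$ was first approached in models that allow decisions to be postponed (Agrawal et al., 2019; Liu et al., 2021). The algorithm of Abdi et al. (2026) uses at most $4n+1$ value queries. It posts a price that grows multiplicatively with each selection and decays with time. We use this type of price, and our one-evaluation algorithm is a version of their idealized threshold rule. Lemma 5.3 is a continuous-time form of a conditioning argument of Agrawal et al. (2019) and Liu et al. (2021).

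The constant $2-\sqrt2$ is known from core-sets (Mirrokni and Zadimoghaddam, 2015), streaming lower bounds (Huang et al., 2022) and consistent maximization (Fu et al., 2026). The last of these is the closest to our work. Dütting et al. (2025) introduced solutions that remain good when an unknown set is added, and obtained them by sampling from an oversized greedy set. Fu et al. showed that $2-\sqrt2$ is the best such guarantee with polynomially many queries. Their algorithm runs greedy offline on all stored items, and chooses the sampling distribution afterwards. We take from these works the use of an oversized greedy set, the two inequalities that certify its value, and the profile of the hard function in Section 7.2. The new ingredients are the rules that make the selection online and irrevocable, their analysis, and the bound for one evaluation.

## 2 Preliminaries

Let $\mathcal X$ be a set of $n\ge k$ items, and let $f:2^{\mathcal X}\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$. Write $f(A\mid Q)=f(A\cup Q)-f(Q)$, and identify an item with its singleton. OPT is a best set of at most $k$ items, and ALG is the selected set.

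The algorithm knows $n$ and $k$, and identifies items only by their places in the input sequence. An *evaluation* returns $f(e\mid Q)$, where $e$ is the current item and $Q$ is a set of earlier items chosen by the algorithm. A *value query* returns $f(Q)$ for any set $Q$ of observed items. Real arithmetic is exact.

An algorithm is *$\beta$-competitive with high probability* if for every $\epsilon>0$ and all sufficiently large $k$,
$$\mathbb P[f(\mathrm{ALG})\ge(\beta-\epsilon)f(\mathrm{OPT})]\ge1-\epsilon\qquad\text{for all } n \text{ and } f.$$

As usual, we give the items independent uniform arrival times in $[0,1]$. The algorithm can generate these times in increasing order using $O(1)$ memory. Constants in $O(\cdot)$ are absolute, and the proofs assume that $k$ is sufficiently large.

## 3 Main results

**Theorem 3.1.** *RAS makes at most two evaluations per item, and stores $O(k)$ items and $O(1)$ numbers. For every $n$ and $f$, with probability $1-O(k^{-1/8})$,*
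$$f(\mathrm{ALG})\ge\big(2-\sqrt2-O(k^{-1/8})\big)f(\mathrm{OPT}).$$

**Theorem 3.2.** *There is an algorithm that makes one evaluation per item, stores only the selected items and $O(1)$ numbers, and satisfies the following for every $n$ and $f$.*

*(a) With probability $1-O(k^{-1/8})$, $f(\mathrm{ALG})\ge(1/2-O(k^{-1/8}))f(\mathrm{OPT})$.*

*(b) $\mathbb E f(\mathrm{ALG})\ge(1-1/e-O(k^{-1/2}\log k))f(\mathrm{OPT})$.*

The next two theorems allow randomization, unlimited memory and unlimited computation. In both, $\epsilon\in(0,1/10]$ and $k$ is sufficiently large given $\epsilon$.

**Theorem 3.3.** *For $n\ge4k/\epsilon^2$ there is an instance on which every algorithm with at most one evaluation per item has $f(\mathrm{ALG})\le(1/2+5\epsilon)f(\mathrm{OPT})$ with probability at least $\epsilon^2/2$.*

**Theorem 3.4.** *For $n\ge1+2k(3+\ln(1/\epsilon))/\epsilon$ there is an instance on which every algorithm with at most $e^{\epsilon k/12}$ value queries has $f(\mathrm{ALG})\le(2-\sqrt2+3\epsilon)f(\mathrm{OPT})$ with probability at least $\epsilon/2$.*

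Thus the optimal high-probability ratio is $1/2$ with one evaluation per item. It is $2-\sqrt2$ with two, and remains so with $2^{o(n)}$ value queries.

## 4 The RAS algorithm

Set
$$\sigma=\sqrt2,\qquad c=1+\sigma,\qquad\delta=\eta=k^{-1/2},\qquad\kappa=k-\lceil7\sqrt k\ln k\rceil.$$

RAS keeps the selected set $A$, a second set $X$ called the *record*, and a *price* $\theta$. It measures its progress by a *position* $s\in[0,\sigma]$. Throughout, $r=\sigma-s$ denotes the remaining distance. The position is $0$ at time $\delta$, and moves at speed
$$\frac{ds}{dt}=\alpha(s):=\min\{1+s,\ 1+r+\sqrt r/2\}$$
until it reaches $\sigma$. This happens before time $1$, by the following lemma, which is proved in Appendix A.

**Lemma 4.1.** $\int_0^\sigma ds/\alpha(s)<0.995$.

**Algorithm 1: RAS**

1. Until time $\delta$, select nothing. Let $M$ be the largest value $f(e)$ observed in this phase, or $0$ if no item arrives.
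2. Set $A,X\leftarrow\emptyset$ and $\theta\leftarrow M/k$. From now on the price decays according to $d\theta/ds=-\eta\kappa\theta$.
3. For each later item $e$, let $s$ be the current position, and do the following.
   - **Guard.** Evaluate $f(e\mid A)$. If it exceeds $(M+f(A))/\sqrt k$, select $e$.
   - **Record.** If $s<\sigma$, evaluate $g=f(e\mid X)$. If $g>\theta$, then:
     - set the *mass* of $e$ to $m=\min\{g/\theta,\ c/(1+r)\}$, where $g/0=\infty$;
     - add $e$ to $X$, and set $\theta\leftarrow(1+\eta m)\theta$;
     - toss an independent coin, and select $e$ with probability $m(1+r)/c$.

A selection that would make $|A|>k$ is skipped, and so is a recording that would make $|X|>2k$. The value $f(A)$ is maintained from the first evaluation.

The price keeps the total recorded mass at position $s$ below roughly $sk$. An item that barely exceeds the price has mass close to one. It is selected with probability close to $(1+r)/c$, which decreases linearly in $s$ and integrates to one over $[0,\sigma]$.

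Since $\alpha>1$ before the end, an optimal item that is far above the price arrives too slowly to keep up with the record. The mass compensates for this. Such an item is selected with a higher probability, and is charged more for it. Finally, the guard catches items that are valuable for $A$ but worthless for $X$.

## 5 Analysis

We analyze the run without the two size limits, and show that with high probability they have no effect. In this run, the record and the price do not depend on the coins or on $A$.

For a recorded item $e$, denote its position, marginal and mass by $s_e,g_e,m_e$, and let $r_e=\sigma-s_e$. Let $\theta_e$ be the price that it exceeded. Then $1\le m_e\le c$ and $m_e\theta_e\le g_e$. Let $X_s$ be the set recorded strictly before position $s$, and let $X=X_\sigma$. Let $\theta(s)$ be the price just before $s$, and let $P(s)=\kappa\theta(s)$.

### 5.1 The observation phase and the price

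Let $\mathcal Y$ be the set of items that arrive after time $\delta$. Let $O$ be a best subset of $\mathcal Y$ with at most $\kappa$ items, and let $V=f(O)$. Let $J$ be the number of items with $f(e)>M$.

**Lemma 5.1.** $\mathbb P[J>\sqrt k\ln k]\le1/k$, *and* $\mathbb EV\ge(1-O(k^{-1/2}\log k))f(\mathrm{OPT})$.

*Proof.* Let $j=\lfloor\sqrt k\ln k\rfloor+1$. If $J\ge j$, then the $j$ items of largest value all arrive after time $\delta$. This has probability $(1-\delta)^j\le1/k$.

By submodularity, some subset of OPT with at most $\kappa$ items has value at least $(\kappa/k)f(\mathrm{OPT})$. In expectation, its intersection with $\mathcal Y$ retains at least a $1-\delta$ fraction of this value. ∎

Call the observation phase *good* if $J\le\sqrt k\ln k$ and $V\ge(1-k^{-1/8})f(\mathrm{OPT})$. By Markov's inequality applied to $f(\mathrm{OPT})-V$, it is good with probability $1-O(k^{-1/8})$. For the rest of this section we condition on a good observation phase. The times of the items in $\mathcal Y$ are then independent and uniform on $(\delta,1]$, and $M\le f(\mathrm{OPT})\le2V$. We assume $V>0$, and measure errors in units of
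$$\gamma:=k^{-1/8}V.$$

**Lemma 5.2.** *If $J\le\sqrt k\ln k$, then for every position $u$,*
$$\sum_{e\in X_u}m_e\theta_e=\int_0^uP(s)\,ds+\frac{\theta(u)}\eta-\frac M{\sqrt k},\tag{1}$$
$$\sum_{e\in X_u}m_e\le\kappa u+4\sqrt k\ln k.\tag{2}$$

*Proof.* Eq. (1) sums the changes of $\theta/\eta$, whose initial value is $M/\sqrt k$.

If $M=0$, then at most $J$ items are recorded, and Eq. (2) follows. Suppose that $M>0$. While $\theta>M$, only the $J$ items with $f(e)>M$ can be recorded. Hence $\theta\le M(1+c\eta)^{J+1}$ at all times. Summing the changes of $\ln\theta$ gives
$$\sum_{e\in X_u}\ln(1+\eta m_e)\le\eta\kappa u+\ln k+c\eta(J+1).$$
Since $\ln(1+\eta m_e)\ge\eta m_e/(1+c\eta)$, the total mass is at most $\kappa u+(1+c+o(1))\sqrt k\ln k$. ∎

In particular, $|X|<2k$.

### 5.2 The rate at which optimal items are recorded

Call an item $e\in\mathcal Y$ *eligible* at position $s$ if $e\notin X_s$ and $f(e\mid X_s)>\theta(s)$. The *history* before $s$ is the list of items in $X_s$ with their arrival times. It determines which items are eligible up to $s$.

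**Lemma 5.3.** *For $o\in O$, let $\chi_o(s)\in[0,b]$ be determined by the history before $s$, and equal to zero unless $o$ is eligible at $s$. Define*
$$Y(u)=\sum_{o\in O\cap X_u}\chi_o(s_o),\qquad\bar Y(u)=\int_0^u\sum_{o\in O}\chi_o(s)\,\frac{ds}{\alpha(s)}.$$
*Then $\mathbb EY(u)\ge\mathbb E\bar Y(u)$. If $Y\le y$ always, then with probability at least $1-by/a^2$ we have $Y(u)\ge\bar Y(u)-a$ for all $u$ simultaneously.*

*Proof.* Fix a possible history up to time $t$. For an unrecorded $e\in\mathcal Y$, let $E_e\subseteq(\delta,t]$ be the set of times at which $e$ is eligible under this history. By induction over the arrivals, the history occurs if and only if every recorded item arrives at its listed time, and every unrecorded item $e$ arrives outside $E_e$.

This is a separate condition on each item. Hence, given the history, the unrecorded items have independent arrival times, and that of $e$ is uniform on $(\delta,1]\setminus E_e$. This set contains $(t,1]$ and has measure at most one. So, in the filtration generated by the history, an eligible item is recorded with intensity at least one per unit of time.

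Since $dt=ds/\alpha$, the compensator $\Lambda$ of $Y$ satisfies $\Lambda\ge\bar Y$. This proves the first claim. The final second moment of the martingale $Y-\Lambda$ is $\mathbb E\sum_{o\in O\cap X}\chi_o(s_o)^2\le by$. The second claim follows from Doob's maximal inequality. ∎

### 5.3 From the record to the selected set

We first set aside the large items. Start with $Z=\emptyset$, and as long as some $e\in\mathcal Y$ has $f(e\mid Z)>k^{-3/8}V$, add it to $Z$. No set of at most $\kappa$ items of $\mathcal Y$ has value above $V$. Therefore
$$|Z|\le k^{3/8},\qquad f(e\mid Z)\le k^{-3/8}V\quad\text{for all }e\in\mathcal Y.\tag{3}$$
The set $Z$ is fixed by the observation phase, and is used only in the analysis.

Let $S\subseteq X$ be the set of items whose coin succeeds. For $e\in X$ define
$$\pi_e=(m_e-1)(1+r_e)/s_e\in[0,1],$$
and let $\pi_e=0$ for $e\notin X$. Given the complete history, let $U$ contain each $e$ independently with probability $\pi_e$. Define
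$$H(s)=\mathbb E_U f(X_s\cup U\cup Z),\qquad I(u)=\int_0^u(V-H(s))\,ds.$$

**Lemma 5.4.** *Given the complete history, $\ c\cdot\mathbb Ef(S\cup Z)\ge\sigma V+H(\sigma)-I(\sigma)$.*

*Proof.* Let $\rho_e=(1+r_e)/c$. Let $C$ contain each $e\in X$ with probability $\rho_e$, independently of each other and of $U$. Since $1-\rho_e=s_e/c$, we have $\rho_e+(1-\rho_e)\pi_e=m_e\rho_e$. So $S$ is distributed like $C\cup U$.

Fix $U$, and let $h(Q)=f(Q\cup U\cup Z)$. Adding the items of $C$ in their order of arrival and using submodularity gives
$$\mathbb E_Ch(C)\ge h(\emptyset)+\sum_{e\in X}\rho_e\,h(e\mid X_{s_e})=\frac1c\Big(\int_0^\sigma h(X_s)\,ds+h(X)\Big).$$
Now take the expectation over $U$. ∎

Since $\sigma/c=2-\sqrt2$, our goal is to show that $H(\sigma)\ge I(\sigma)-O(\gamma)$.

### 5.4 Credits for optimal items

Order $O$ arbitrarily, and let $O_{<o}$ be the set of items preceding $o$. Define
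$$w_o(s)=f(o\mid X_s\cup Z\cup O_{<o}),\qquad D(s)=\sum_{o\in O}w_o(s)=f(O\mid X_s\cup Z).$$
Each $w_o$ is non-increasing and at most $k^{-3/8}V$. It vanishes once $o$ is recorded, and $w_o(s)>\theta(s)$ implies that $o$ is eligible. In addition,
$$V-f(X_s\cup Z)\le D(s)\le V.$$

Let $K_s=c/(1+r)$. Define the *credit*
$$\psi_s(w,\theta)=\begin{cases}0&w\le\theta,\\(1+r)\,w\,(w-\theta)/\theta&\theta<w\le K_s\theta,\\(1+s)\,w-K_s\theta&w>K_s\theta.\end{cases}$$
For $w>\theta$ this equals $(w-K_s\theta)^++(\min\{w/\theta,K_s\}-1)(1+r)w$. In particular, $0\le\psi_s\le cw$. Define the *surplus*
$$\Delta(s)=P(s)-D(s)+\frac1{\alpha(s)}\sum_{o\in O}\psi_s(w_o(s),\theta(s)).$$

**Lemma 5.5.** *With probability $1-O(k^{-1/8})$, for all $u\in[0,\sigma]$,*
$$H(u)-I(u)\ge\int_0^u\Delta(s)\,ds-O(\gamma).$$

*Proof.* We have $H(u)\ge f(X_u)=\sum_{e\in X_u}g_e$, and $g_e-m_e\theta_e=(g_e-K_{s_e}\theta_e)^+$. By Eq. (1),
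$$H(u)\ge\int_0^uP\,ds-\frac M{\sqrt k}+\sum_{o\in O\cap X_u}(g_o-K_{s_o}\theta_o)^+.$$
Next, by monotonicity and submodularity,
$$V-H(s)\le\mathbb E_Uf(O\mid X_s\cup U\cup Z)\le\sum_{o\in O}(1-\pi_o)w_o(s).$$
Since $w_o$ is non-increasing and $\pi_os_o=(m_o-1)(1+r_o)$, integration gives
$$I(u)\le\int_0^uD\,ds-\sum_{o\in O\cap X_u}(m_o-1)(1+r_o)\,w_o(s_o).$$
We have $g_o\ge w_o(s_o)$, and the mass is non-decreasing in the marginal. Subtracting the two bounds therefore yields
$$H(u)-I(u)\ge\int_0^u(P-D)\,ds+\sum_{o\in O\cap X_u}\psi_{s_o}(w_o(s_o),\theta_o)-\frac M{\sqrt k}.$$
Apply Lemma 5.3 with $\chi_o=\psi_s(w_o,\theta)$, $b=ck^{-3/8}V$ and $a=\gamma$. We may take $y=cV$, since $\sum_ow_o(0)\le V$. The failure probability is at most $c^2k^{-1/8}$. ∎

The surplus is not always non-negative. The next lemma bounds how negative it can be. It also shows that optimal items recorded earlier create a positive surplus near the end.

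Let $N(s)=|O\cap X_s|$, and let $\nu(s)$ be the number of $o\in O$ with $w_o(s)>\theta(s)$. Define
$$v(s)=\frac{\big((\alpha(s)-1-r)^+\big)^2}{4(1+r)}.$$
We have $\alpha-1-r=\min\{\sigma-2r,\sqrt r/2\}$. Use the second term for $r\le0.54$, and the first for $r>0.54$, to bound $v$ by a constant. This gives
$$v(s)\le\min\{r/16,\ 0.022\},\qquad v(s)=0\ \text{ for } s\le\sigma/2.\tag{4}$$

**Lemma 5.6.** *At every position, $\Delta+v\theta\nu/\alpha\ge0$. If $r\le1/4$, then $\Delta+v\theta\nu/\alpha\ge0.44\,DN/\kappa$.*

*Proof.* Let $d_o=\theta-w_o+\psi_s(w_o,\theta)/\alpha$. Since $|O|\le\kappa$, we have $\Delta\ge\sum_od_o$. Write $w=w_o$, and distinguish three cases.

1. If $w\le\theta$, then $d_o\ge0$. If $o\in X_s$, then $d_o=\theta$.
2. If $\theta<w\le K_s\theta$, let $x=w/\theta-1$. Then
$$d_o=\frac\theta\alpha\big((1+r)x^2-(\alpha-1-r)x\big)\ge-\frac{v\theta}\alpha.$$
3. If $w>K_s\theta$, note that $(1+r)(1+s)=c+rs\ge c$, so $K_s\le1+s$. Hence
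$$d_o\ge\Big(\frac{1+s}\alpha-1\Big)(w-\theta)\ge0.$$

This proves the first claim.

Now let $r\le1/4$, so that $1+s\ge2.16$ and $\alpha\le\min\{1.5,\ 1.25(1+r)\}$. Suppose that $w>2\theta$. In case 2 we get $d_o\ge(2/1.25-1)(w-\theta)$. In case 3 we get $d_o\ge(2.16/1.5-1)(w-\theta)$. Both are at least $0.44(w-2\theta)$. Summing over $O$,
$$\Delta+\frac{v\theta\nu}\alpha\ge\theta N+0.44(D-2P)^+\ge\frac N\kappa\Big(P+0.44(D-2P)^+\Big)\ge0.44\,\frac{DN}\kappa.\qquad∎$$

### 5.5 A lower bound on the competitive ratio

**Lemma 5.7.** *With probability $1-O(k^{-1/8})$, $\ H(\sigma)\ge I(\sigma)-O(\gamma)$.*

*Proof.* Let $\xi(s)=\frac V{10\kappa}\min\{r,1/4\}$. Apply Lemma 5.3 with $\chi_o=\xi\cdot\mathbb 1[w_o>\theta]$, $b=V/\kappa$, $y=V$ and $a=\gamma$. With probability $1-O(k^{-3/4})$,
$$\sum_{o\in O\cap X}\xi(s_o)\ge\int_0^\sigma\frac{\xi\nu}\alpha\,ds-\gamma.\tag{5}$$
Assume Eq. (5) and the conclusion of Lemma 5.5. The rest of the proof is deterministic.

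We first bound $I(\sigma)$. Since $\theta\nu\le D\le V$, Lemma 5.6 gives $\Delta\ge-vV/\alpha$. On $[0,\sigma/2]$ we have $\alpha=1+s$, so by Lemma 4.1,
$$\int_{\sigma/2}^\sigma\frac{ds}\alpha<1-\ln(1+\sigma/2)<\frac12.$$
By Eq. (4), it follows that $\int_0^u\Delta\,ds\ge-0.011V$ for all $u$. Lemma 5.5 now gives, for almost every $u$,
$$I'(u)=V-H(u)\le1.011V+O(\gamma)-I(u).$$
Since $I(0)=0$, we obtain
$$I(\sigma)\le(1-e^{-\sigma})(1.011V+O(\gamma))\le0.77V+O(\gamma).$$
If $H(\sigma)\ge0.77V$, we are done.

Otherwise, since $H(\sigma)=f(X\cup Z)$, we have $D(s)\ge D(\sigma)>0.23V$ for all $s$. We claim that at every position,
$$\Delta+\frac{\xi\nu}\alpha\ge\frac{VN}{10\kappa}\,\mathbb 1[r\le1/4].\tag{6}$$
If $P>1.1V$, then $\Delta\ge P-D>V/10$, and Eq. (6) holds because $N\le\kappa$. If $P\le1.1V$, then Eq. (4) gives $v\theta\le1.1vV/\kappa\le\xi$. In this case Eq. (6) follows from Lemma 5.6, since $0.44\cdot0.23>0.1$.

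The integral over $[0,\sigma]$ of the right-hand side of Eq. (6) is exactly $\sum_{o\in O\cap X}\xi(s_o)$. Together with Eq. (5), this gives $\int_0^\sigma\Delta\,ds\ge-\gamma$. Lemma 5.5 with $u=\sigma$ completes the proof. ∎

**Proof of Theorem 3.1.** The resource bounds are immediate. Condition on a history that satisfies Lemma 5.7, so that only the coins are random. By Lemma 5.4,
$$F:=\mathbb Ef(S\cup Z)\ge(2-\sqrt2)V-O(\gamma).$$

*The value of $S\cup Z$.* By the Efron–Stein inequality (Boucheron et al., 2013), Eq. (3) and submodularity,
$$\operatorname{Var}f(S\cup Z)\le\mathbb E\sum_{e\in S}f\big(e\mid(S\setminus e)\cup Z\big)^2\le k^{-3/8}VF.$$
By Chebyshev's inequality, $f(S\cup Z)\ge(1-k^{-1/8})F$ with probability $1-O(k^{-1/8})$.

*The size of $A$.* By Eq. (2) and the identity $\sigma^2/2+\sigma=c$,
$$\mathbb E|S|=\frac1c\Big(\int_0^\sigma\sum_{e\in X_s}m_e\,ds+\sum_{e\in X}m_e\Big)\le\kappa+4\sqrt k\ln k.$$
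Since $|X|<2k$, Hoeffding's inequality gives $|S|\le\kappa+5\sqrt k\ln k$ with probability at least $1-1/k$.

The guard selects at most $J$ items with $f(e)>M$. Any other item passes the guard only while $M+f(A)<\sqrt kM$, and it multiplies $M+f(A)$ by more than $1+k^{-1/2}$. So there are at most $\sqrt k\ln k$ such items. Altogether $|A|\le\kappa+7\sqrt k\ln k\le k$, and the size limits have no effect.

*The large items.* Every $z\in Z\setminus A$ failed the guard, so $f(z\mid A)\le(M+f(A))/\sqrt k\le4V/\sqrt k$. By Eq. (3),
$$f(A)\ge f(A\cup Z)-4\gamma\ge f(S\cup Z)-4\gamma\ge(2-\sqrt2)V-O(\gamma).$$
The theorem follows, since $V\ge(1-k^{-1/8})f(\mathrm{OPT})$. ∎

## 6 One evaluation per item

The algorithm of Theorem 3.2 is a simplification of RAS. It has no guard, every mass is one, and every recorded item is selected, so $A=X$. Its speed is $\alpha=1$, and its position ranges over $[0,T]$ with $T=1-\delta$. Lemmas 5.1–5.3 apply with the same proofs. If $J\le\sqrt k\ln k$, then Eq. (2) shows that the limit of $k$ selections has no effect.

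**Proof of Theorem 3.2.** By Eq. (1),
$$f(X_u)-\frac{\theta(u)}\eta=-\frac M{\sqrt k}+\int_0^uP\,ds+\sum_{e\in X_u}(g_e-\theta_e).\tag{7}$$
All terms of the sum are positive. We apply Lemma 5.3 with $\chi_o=(w_o-\theta)^+$, noting that $\chi_o(s_o)\le g_o-\theta_o$ and $P+\sum_o\chi_o\ge D$.

(a) Condition on a good observation phase, and take $b=k^{-3/8}V$, $y=V$ and $a=\gamma$. With probability $1-O(k^{-1/8})$,
$$f(A)\ge\int_0^TD\,ds-O(\gamma)\ge T\big(V-f(A\cup Z)\big)-O(\gamma).$$
The price never exceeds $M/k+\eta\sum_e\theta_e\le M/k+\eta f(A)\le4V/\sqrt k$. Every $z\in Z\setminus A$ was rejected, so $f(z\mid A)$ satisfies the same bound. Hence $f(A\cup Z)\le f(A)+4\gamma$, and $f(A)\ge V/2-O(\gamma)$.

(b) Condition on any observation phase with $J\le\sqrt k\ln k$, and define $w_o$ and $D$ with $Z=\emptyset$. Let $\Phi(u)$ be the expectation of Eq. (7). The first part of Lemma 5.3, with $\chi_o$ restricted to an interval $[u,u')$, gives
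$$\Phi(u')-\Phi(u)\ge\int_u^{u'}\mathbb ED(s)\,ds\ge\int_u^{u'}\Big(V-\Phi(s)-\frac{\mathbb E\theta(s)}\eta\Big)ds.$$
By Eq. (7), $\int_0^TP\,ds\le2f(\mathrm{OPT})$. Hence $\int_0^T(\theta/\eta)\,ds=O(f(\mathrm{OPT})/\sqrt k)$. Integrating with the factor $e^s$, starting from $\Phi(0)=-M/\sqrt k$, yields
$$\mathbb Ef(A)\ge\Phi(T)\ge(1-e^{-T})V-O(f(\mathrm{OPT})/\sqrt k).$$
Lemma 5.1 completes the proof. ∎

## 7 Upper bounds

Both instances consist of a set $O$ of $k$ items, one large item $z$, and a set $B$ of all remaining items.

### 7.1 A single evaluation

**Proof of Theorem 3.3.** We use a function in the spirit of the perfect-alignment example of Dütting et al. (2025):
$$f(Q)=|Q\cap O|+\min\{k,\ |Q\cap B|+k\cdot\mathbb 1[z\in Q]\}.$$
It is monotone and submodular, and $f(\mathrm{OPT})\ge2k-1$. We help the algorithm by revealing the type of each item after its decision on that item.

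Consider the *reference run*, in which $z$ is replaced by another item of $B$. The true run agrees with it until $z$ arrives. Given the reference run, the place of $z$ is uniform among the $n-k$ places not occupied by $O$.

Call a step of the reference run *large* if it evaluates against a set $Q$ with $|Q\cap B|\ge k$, and *small* otherwise. In a large step, $z$ and the items of $B$ have the same marginal, $0$. In a small step, the items of $O$ and of $B$ have the same marginal, $1$. Let $L$ be the number of large steps.

*Case 1: $\mathbb EL\ge\epsilon^2n$.* At least $L-2k$ large steps reject an item of $B$. If $z$ is placed at such a step, it is rejected as well, and then $f(\mathrm{ALG})\le k$. This has probability at least $(\epsilon^2n-2k)/n\ge\epsilon^2/2$.

*Case 2: $\mathbb EL<\epsilon^2n$.* Call step $i$ *early* if $i\le(1-\epsilon)n$, and *late* otherwise. Call a step *active* if it is large, or if it is small and selects its item. Whether a step is active does not depend on the type of its item. There are at most $L+k$ active steps.

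Given the past, the item at an early step is in $O$ with probability at most $k/(\epsilon n)$. So the expected number of items of $O$ that the reference run selects early is at most
$$(\epsilon^2n+k)\frac k{\epsilon n}\le2\epsilon k.$$
The expected number of late items of $O$ is also at most $2\epsilon k$. By Markov's inequality, with probability at least $1/2$ these two numbers sum to at most $8\epsilon k$.

Given the reference run, $z$ is late with probability at least $(\epsilon n-k)/n\ge\epsilon/2$. If both events occur, then $f(\mathrm{ALG})\le k+8\epsilon k$. This has probability at least $\epsilon/4\ge\epsilon^2/2$.

In both cases, $f(\mathrm{ALG})\le(1/2+5\epsilon)f(\mathrm{OPT})$ on the stated event. ∎

### 7.2 Subexponentially many queries

The profile below follows Huang et al. (2022) and Fu et al. (2026), and the hiding argument follows Vondrák (2013). We give a short self-contained version.

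**Proof of Theorem 3.4.** Let $W=1+1/\sqrt2$, so that $1/W=2-\sqrt2$. For $x\ge0$ define
$$p(x)=\begin{cases}(c-x)/2&x\le\sigma,\\e^{\sigma-x}/2&x\ge\sigma,\end{cases}\qquad q(x)=\frac{((\sigma-x)^+)^2}4.$$
Both functions are non-negative, non-increasing, convex and continuously differentiable. They satisfy $p'+q'=-p$ and $p(0)+q(0)=W$.

For a set $Q$, let $x=|Q\cap B|/k$, $y=|Q\cap O|/k$ and $a=\min\{y,\epsilon\}$. Define
$$G_0=W-(1-y+a)\,p(x+a)-q(x+a),\qquad G_1=W-(1-y)\,p(x+\epsilon).$$
Let $G(Q)=G_1$ if $z\in Q$, and $G(Q)=G_0$ otherwise. The partial derivatives are
$$\partial_xG_0=(1-y+a)|p'(x+a)|+|q'(x+a)|,\qquad\partial_yG_0=p(x+a),$$
$$\partial_xG_1=(1-y)|p'(x+\epsilon)|,\qquad\partial_yG_1=p(x+\epsilon).$$
All four are non-negative, and non-increasing in $x$ and in $y$. Those of $G_1$ are at most those of $G_0$. Moreover, $G_1\ge G_0$ and $G(\emptyset)=0$. Hence $G$ is monotone and submodular, and so is $f=\min\{G,W-\epsilon\}$. The set consisting of $z$ and $k-1$ items of $O$ shows that $f(\mathrm{OPT})=W-\epsilon$.

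Let $\ell=3+\ln(1/\epsilon)$, and define the monotone submodular function
$$f_0(Q)=\min\{W-(p+q)(|Q|/k),\ W-\epsilon\}.$$
Suppose that $z\notin Q$. If $|Q\cap O|\le\epsilon k$, then $f(Q)=f_0(Q)$. The same holds if $|Q|\ge\ell k$, since then $x\ge\ell-1$ and both values equal $W-\epsilon$.

With probability at least $\epsilon$, the place of $z$ is greater than $(1-\epsilon)n$. Fix such a place, and fix the random choices of the algorithm. Run the algorithm against $f_0$ until just before $z$ arrives. Its queries and its selected set are then fixed sets of places, while $O$ occupies $k$ uniformly random places among the $n-1$ available ones.

A fixed set of at most $\ell k$ places contains at most $\epsilon k/2$ items of $O$ in expectation. By the Chernoff bound for sampling without replacement, it contains more than $\epsilon k$ of them with probability at most $e^{-\epsilon k/6}$. By a union bound, except with probability $2e^{-\epsilon k/12}$, the true run agrees with this run and selects at most $\epsilon k$ items of $O$ before $z$.

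The expected number of items of $O$ after $z$ is at most $1.1\epsilon k$. So with probability at least $0.6$ there are at most $3\epsilon k$ of them. Thus, with total probability at least $\epsilon/2$, the selected set has $x\le1$ and $y\le4\epsilon$. In this case
$$f(\mathrm{ALG})\le W-(1-4\epsilon)\,p(1+\epsilon)\le1+4\epsilon\le(2-\sqrt2+3\epsilon)(W-\epsilon).\qquad∎$$

## 8 Conclusion

For large $k$, the restriction to one evaluation per item costs nothing in expectation, but it lowers the optimal high-probability ratio from $2-\sqrt2$ to $1/2$. A second evaluation and $O(k)$ memory recover everything that a subexponential number of queries can achieve.

Two questions remain open. The speed and the selection probabilities of RAS depend on the horizon, so RAS is not an anytime algorithm in the sense of Hess and Sabato (2017). We do not know whether $2-\sqrt2$ can be attained on every prefix. In addition, Theorem 3.4 restricts the number of queries. With unlimited queries, the optimal high-probability ratio lies between $2-\sqrt2$ and the bound $1-1/e$ of Abdi et al. (2026).

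## References

H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. In *ITCS*, 2019.

M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam. Submodular secretary problem and extensions. *ACM Transactions on Algorithms*, 9(4), 2013.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam. The cost of consistency: submodular maximization with constant recourse. In *STOC*, 2025.

M. Feldman, J. Naor, and R. Schwartz. Improved competitive ratios for submodular secretary problems. In *APPROX*, 2011.

S. Fu, Q. Zhang, and D. Tao. A sharp barrier of consistent submodular maximization: any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986, 2026.

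A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. In *WINE*, 2010.

T. Hess and S. Sabato. The submodular secretary problem under a cardinality constraint and with limited resources. arXiv preprint, 2017.

C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM Journal on Discrete Mathematics*, 2022.

T. Kesselheim and A. Tönnis. Submodular secretary problems: cardinality, matching, and linear constraints. In *APPROX*, 2017.

R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. In *SODA*, 2005.

P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao. Cardinality constrained submodular maximization for random streams. In *NeurIPS*, 2021.

V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

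J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.

## A Deferred proof

**Proof of Lemma 4.1.** The two terms in the definition of $\alpha$ are equal at $r=x_0^2$, where $2x_0^2+x_0/2=\sigma$. This gives $x_0=0.72513\ldots$, and the common value of the two terms is $\alpha_0=1.88839\ldots$

The range $r\ge x_0^2$, where $\alpha=1+s$, contributes $\ln\alpha_0$ to the integral. Substituting $r=x^2$, the remaining range contributes
$$\int_0^{x_0}\frac{2x\,dx}{1+x/2+x^2}=\ln\alpha_0-\frac2{\sqrt{15}}\Big(\arctan\frac{4x_0+1}{\sqrt{15}}-\arctan\frac1{\sqrt{15}}\Big).$$
We have $\ln\alpha_0<0.6358$, and the subtracted term exceeds $0.2768$. The total is therefore less than $2\cdot0.6358-0.2768<0.995$. ∎
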